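\documentclass[12pt,a4paper]{amsproc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\ve{\varepsilon}
\def\cF{\mathcal{F}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cE{\mathcal{E}}
\numberwithin{equation}{section}

\begin{document}

\title[Cure models with a sharp threshold]
{The location--scale mixture cure model with a sharp cure threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the nonparametric location--scale mixture cure model, the event times of uncured subjects end at a finite {\em cure threshold}, where the error density jumps. We ask how smooth the location and scale functions must be for the error distribution function to be estimable at the root-$n$ rate. When they have H\"older exponents $\beta$ and $\gamma$, and the error density is sufficiently smooth below its endpoint, the necessary and sufficient condition is $\beta+\gamma\geq1/2$. No smoothness is asked of the cure probability or the covariate distribution. Without the jump both exponents must be at least $1/4$, the barrier familiar from variance estimation. With it, either one may be arbitrarily small. The jump records the distribution of the errors made in estimating location and scale, and we show that these errors can be removed from the residuals by a stable blind deconvolution.
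\end{abstract}

\maketitle

\section{Introduction}

In many follow--up studies a patient who has not relapsed by a certain time is regarded as cured. The mixture cure model of Boag (1949) describes such data, and its nonparametric versions use this time to separate cured from uncured subjects (Xu and Peng, 2014; L\'opez-Cheda et al., 2017). The cure threshold thus enters as a condition for identifiability. We show that it also changes what can be estimated at the parametric rate.

We observe independent copies of $(X,Z,\delta)$, where $X\in[0,1]$, $Z=Y\wedge C$ and $\delta=\1[Y\leq C]$. The response $Y$ and the censoring variable $C$ are independent given $X$. A subject is cured, $Y=\infty$, with probability $\pi(X)$. Otherwise the response is
\begin{equation}\label{model}
Y_u=m(X)+s(X)\ve,
\end{equation}
where $\ve$ is independent of $X$ and has distribution function $F$, density $f$ and finite right endpoint $\tau_F$. The cure threshold is $\tau_u(x)=m(x)+\tau_Fs(x)$, and $\tau_0=\sup_x\tau_u(x)$.

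Chown et al.\ (2018) introduce this model, extending Van Keilegom and Akritas (1999), and study a kernel estimator of $F$ for twice differentiable $m$, $s$ and $\pi$. Their assumptions force $f$ to jump at $\tau_F$ (see Section \ref{kernel}), and both their simulations and their analysis of breast cancer data feature truncated normal errors. We call such a threshold {\em sharp}. Our question is whether a sharp threshold hinders or helps the estimation of $F$, and exactly how smooth $m$ and $s$ then have to be.

Two lines of work suggest answers. The first concerns regression with one--sided errors, where the boundary and its linear functionals can be estimated unusually well (Hall and Van Keilegom, 2009; Jirak et al., 2014; Rei\ss\ and Selk, 2017). The closest result is that of Drees et al.\ (2019), for a homoskedastic model with equidistant design. When the error density jumps, they obtain root-$n$ consistency of the residual distribution function if the regression function has H\"older exponent $\beta>1$.

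The second concerns the error variance under a rough regression function. Here the root-$n$ rate is available exactly when $\beta\geq1/4$; see Wang et al.\ (2008) for fixed designs, and Robins et al.\ (2008) and Shen et al.\ (2020) for random designs. Aronow and Lopatto (2026) and Dobriban et al.\ (2026) give the most recent results on the slower rates. The obstruction is that rapid fluctuations of the regression function look like additional noise.

We show that a sharp threshold replaces the requirement $\beta\wedge\gamma\geq1/4$ by $\beta+\gamma\geq1/2$, where $\gamma$ is the H\"older exponent of $s$, and that the latter condition cannot be weakened. Informally, unresolved fluctuations of $m$ and $s$ bias an estimator of $F$ through their two variances and their covariance. The same fluctuations blur the jump, and the shape of the blurred jump reveals the distribution of the larger fluctuation. Once that is removed, the leading bias is the covariance.

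Reading a blur from an edge is the knife--edge method of optics. Statistical versions with a parametric blur appear in Hall and Qiu (2007) and Kneip et al.\ (2015), and Hall and Simar (2002) locate an edge under small noise. We also use repeated measurements in the spirit of Kotlarski (1967), inverse censoring weights (Koul et al., 1981) and minimum distance estimation (Wolfowitz, 1957). The main new tool is a stability inequality in which both the blur and the error distribution are nonparametric.

Section \ref{estimates} constructs the estimator, and Section \ref{asymptotics} states the results. Section \ref{consequences} draws two consequences. The proofs are in Section \ref{appendix}.

\section{Estimation of the error distribution}\label{estimates}

We identify $m$ and $s$ as Chown et al.\ (2018) do. Let $J$ be a bounded probability density on $[0,1]$ that vanishes on $[0,p_l]$ for some $p_l>0$. For a distribution function $\Phi$ put
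\[
T(\Phi)=\int_0^1\Phi^{-1}(p)J(p)\,dp,\qquad
V^2(\Phi)=\int_0^1\{\Phi^{-1}(p)\}^2J(p)\,dp-T^2(\Phi),
\]
and require $T(F)=0$ and $V(F)=1$. Write $\eta=\tau_F-\ve\geq0$, with distribution function $H$ and density $h$.

Fix $\beta,\gamma\in(0,1]$ and set $\alpha=\beta\wedge\gamma$. The estimator depends on these exponents, an integer $k\geq3$, a constant $L>1$ and the class $\cF$ of error distributions defined in Section \ref{asymptotics}. We take the sample size to be $3n$ and split the data into three subsamples of size $n$. Let $q=e^{-L}/L$. We use three dyadic partitions of $[0,1]$, into {\em bins}, {\em strata} and {\em cells}. Their cardinalities are the largest powers of two not exceeding $n^{1/10}$, $n^{1/2}$ and $qn/(4k)$, so that each refines the previous one for large $n$.

Given an interval $I$ and a subsample, let $n_I(y)=\#\{j:X_j\in I,\,Z_j\geq y\}$. We estimate $W(y\,|\,x)=1/P(C>y\,|\,X=x)$, $x\in I$, by
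\[
\hat W_I(y)=\prod_{j:\,X_j\in I,\ \delta_j=0,\ Z_j\leq y}\{1+1/n_I(Z_j)\}.
\]

The first subsample provides crude pilot estimators. Retain a bin $I$ if it holds at least $n^{1/2}$ uncensored responses. Let $\hat Q_I$ be their empirical distribution function with weights proportional to $\hat W_I(Z_j)$. For $x\in I$, let $\hat\tau(x)$ be the largest of these responses and let $\hat s(x)=V(\hat Q_I)$.

The second subsample provides weights. Retain a stratum $I$ if it lies in a retained bin and holds at least $n^{1/4}$ observations of this subsample, and compute $\hat W_I$ from them.

The third subsample provides residuals $R=\{\hat\tau(X)-Z\}/\hat s(X)$. In each cell of a retained stratum, group the uncensored observations by order of their indices into disjoint blocks $B=(B_1,\ldots,B_k)$, discarding the remainder. With $I(B)$ the stratum of $B$, define
\begin{equation}\label{Phat}
\hat P(t_1,\ldots,t_k)=\frac{\sum_B\prod_{j=1}^k\hat W_{I(B)}(Z_{B_j})\1[R_{B_j}\leq t_j]}{\sum_B\prod_{j=1}^k\hat W_{I(B)}(Z_{B_j})}.
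\end{equation}

To see what $\hat P$ estimates, put $\kappa=0$ if $\beta\leq\gamma$ and $\kappa=-1/\tau_F$ if $\beta>\gamma$. The residual of an uncured response is
\begin{equation}\label{uv}
R=u(X)+\{1+v(X)+\kappa u(X)\}\eta,\qquad
u=\frac{\hat\tau-\tau_u}{\hat s},\quad v=\frac s{\hat s}-1-\kappa u.
\end{equation}
In the first case $v=s/\hat s-1$, and in the second $v=(\hat\tau-m)/(\tau_F\hat s)-1$. Thus $v$ involves only the smoother of $m$ and $s$. We will treat $v$ as constant within a cell and let $u$ have an arbitrary distribution there.

Accordingly, a {\em blur} of radius $r$ is a pair $(\mu,v)$, where $\mu$ is a probability measure on $[-r,r]$ and $|v|\leq r$. Let $\cN(r)$ be the set of finitely supported distributions $\nu$ on such pairs, and define
\[
H_{\mu,v}(t)=\int H\Big(\frac{t-u}{1+v+\kappa u}\Big)\mu(du),\qquad
P_{F,\nu}(t_1,\ldots,t_k)=\int\prod_{j=1}^kH_{\mu,v}(t_j)\,d\nu(\mu,v).
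\]
Both $H$ and $\kappa$ are determined by $F$. With $r_n=n^{-\alpha/11}$, our estimator $\hat F$ is the first component of a pair that minimizes
\[
\|P_{F,\nu}-\hat P\|_\infty,\qquad (F,\nu)\in\cF\times\cN(r_n),
\]
to within $1/n$. The family $\{P_{F,\nu}\}$ is separable in the supremum norm, so the choice can be made measurably. If $\hat P$ is undefined, $\hat F$ is a fixed element of $\cF$.

\subsection{Asymptotic results on the estimator}\label{asymptotics}

We use the following assumptions.
\begin{enumerate}[label=\textnormal{(B\arabic*)}]
\item\label{B1} $T(F)=0$, $V(F)=1$, and $h$ has $k$ continuous derivatives on $[0,\infty)$, with $|h^{(j)}(t)|\leq L(1+t)^{-j-2}$ for $0\leq j\leq k$.
\item\label{B2} $f(\tau_F-)=h(0)\geq1/L$.
\item\label{B3} $|m(x)-m(x')|\leq L|x-x'|^\beta$, $|s(x)-s(x')|\leq L|x-x'|^\gamma$ and $1/L\leq s\leq L$.
\item\label{B4} $\pi$ is measurable, $\pi\geq1/L$ and $E[\pi(X)]\leq1-1/L$.
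\item\label{B5} For $y\leq\tau_0$ we have $W(y\,|\,x)=\exp\int_{-\infty}^y\lambda_C(z\,|\,x)\,dz$, where
\[
\lambda_C(z\,|\,x)\leq\bar\lambda(z),\qquad
|\lambda_C(z\,|\,x)-\lambda_C(z\,|\,x')|\leq\bar\lambda(z)|x-x'|,\qquad
\int_{-\infty}^{\tau_0}\bar\lambda(z)\,dz\leq L.
\]
\end{enumerate}
Write $\cF$ for the class of $F$ satisfying \ref{B1} and \ref{B2}, and $\cM$ for the class of models satisfying all five assumptions. The distribution of $X$ is arbitrary. A standardized normal distribution truncated from above belongs to $\cF$ for every $k$ when $L$ is large. Assumption \ref{B5} includes sufficient follow--up, since it gives $P(C>\tau_0\,|\,X)\geq e^{-L}$.

The first result says that $\hat P$ is close to the family being fitted.

\begin{proposition}\label{propfit}
There are random $\nu_n\in\cN(r_n)$ such that, uniformly over $\cM$,
\[
\|\hat P-P_{F,\nu_n}\|_\infty=O_P\big(n^{-1/2}+n^{-\beta-\gamma}\big).
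\]
\end{proposition}

The second says that an unknown small blur can be removed at the cost of a constant factor and a remainder of high order.

\begin{proposition}[{\sc stability of the blind deconvolution}]\label{propstable}
There are $r_0>0$ and $A_0<\infty$, depending only on $k$, $L$ and $J$, such that for $r\leq r_0$, $F_1,F_2\in\cF$ and $\nu_1,\nu_2\in\cN(r)$,
\[
\|F_1-F_2\|_\infty\leq A_0\big\{\|P_{F_1,\nu_1}-P_{F_2,\nu_2}\|_\infty+r^{k/2}\big\}.
\]
\end{proposition}

We can now state the two main results.

\begin{theorem}[{\sc uniform rate of $\hat F$}]\label{thmupper}
Let $k\geq11/(\beta\wedge\gamma)$. Then, uniformly over $\cM$,
\[
\sup_{t\in\R}|\hat F(t)-F(t)|=O_P\big(n^{-1/2}+n^{-\beta-\gamma}\big).
\]
\end{theorem}

\begin{theorem}[{\sc lower bounds with and without the jump}]\label{thmlower}
Let $k\geq3$ and let $L$ be sufficiently large, depending on $k$ and $J$.
\begin{itemize}
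\item[(i)] If $\sigma=\beta+\gamma<1/2$, then for every $\xi>0$
\[
\liminf_{n\to\infty}\ \inf_{\tilde F}\ \sup_{\cM}\
P\big(\|\tilde F-F\|_\infty\geq n^{-2\sigma/(2\sigma+1)-\xi}\big)\geq\frac12,
\]
where the infimum is over all estimators.
\item[(ii)] If \ref{B2} is dropped from the definition of $\cM$, the same holds with $\sigma=2(\beta\wedge\gamma)$, whenever this number is less than $1/2$.
\end{itemize}
\end{theorem}

Since $2\sigma/(2\sigma+1)<1/2$ for $\sigma<1/2$, the theorems answer our question. For $k\geq11/(\beta\wedge\gamma)$ and $L$ large, {\em $F$ can be estimated at the root-$n$ rate uniformly over $\cM$ if and only if $\beta+\gamma\geq1/2$.} Without the jump, $\beta\wedge\gamma\geq1/4$ is necessary however large $k$ is.

\begin{remark}[{\sc scope of the results}]
We do not determine the exact rate when $\beta+\gamma<1/2$, nor a limit distribution for $\hat F$. The value of $k$ has not been optimized. The estimator has to know which of $m$ and $s$ is smoother, and we do not study its computation. The lower bounds use cure probabilities equal to one on half of the covariate space, much as Shen et al.\ (2020) use designs with gaps. They do not settle necessity in the smaller model where both $1-\pi$ and the covariate density are bounded away from zero.
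\end{remark}

\section{Consequences of the previous results}\label{consequences}

\subsection{Homoskedastic and boundary regression}
If $s$ is constant, or merely H\"older with exponent $1/2$, Theorem \ref{thmupper} gives the root-$n$ rate for every $\beta>0$. The same holds with the roles of $m$ and $s$ exchanged. This covers uncensored regression with one--sided errors and random design. Indeed, we may declare each subject cured with probability $1/2$ and regard it as censored beyond $\tau_0$, in which case all weights in use equal one. For the standardized error distribution, the condition $\beta>1$ of Drees et al.\ (2019) is therefore relaxed to $\beta>0$, with an unknown scale function allowed. Those authors assume much less about $F$ and obtain a limit process, so neither result contains the other.

\subsection{The kernel estimator at the cure threshold}\label{kernel}
Assumption (A7) of Chown et al.\ (2018) keeps the density of the uncensored responses away from zero at $\tau_0$. This density is at most a multiple of $E[f(\{y-m(X)\}/s(X))]$. For bounded $f$ with $f(\tau_F-)=0$, that expectation tends to zero as $y\uparrow\tau_0$. So the jump is already part of their model.

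The jump is, however, incompatible with the conclusion of their Theorem 2, which asserts that their estimator $\hat{\mathbb F}$ is asymptotically linear uniformly on $(-\infty,\tau_F]$. Since $\hat{\mathbb F}\leq1+O_P(1/n)$, at $t_n=\tau_F-1/n$ we have $n^{1/2}\{\hat{\mathbb F}(t_n)-F(t_n)\}\leq o_P(1)$. The expansion would instead give a centered normal limit. In their notation, its influence function $b_{\tau_F-}$ is $-f(\tau_F-)$ times the integral, against the martingale $\zeta$, of
\[
z\mapsto\int_z^{\tau_0}\frac{1-Q(y\,|\,X)}{1-\pi(X)}\Big\{1+\tau_F\frac{y-m(X)}{s(X)}\Big\}J\big(Q_u(y\,|\,X)\big)\,dy
\]
minus a function of $X$. The displayed function is not constant on the support of $Q_u(\cdot\,|\,X)$, so the limit would have positive variance, a contradiction. This objection concerns only uniformity up to $\tau_F$. The bound in Theorem \ref{thmupper} holds on the whole line.

\section{Appendix}\label{appendix}

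Until the proof of Theorem \ref{thmlower}, constants implied by $\lesssim$ and $O(\cdot)$ depend only on $k$, $L$ and $J$. Assumption \ref{B1} gives $H(t)\leq Lt$ and $1-H(t)\leq L/(1+t)$ for $t\geq0$. Hence $\tau_F=\int H^{-1}(1-p)J(p)\,dp$ is bounded away from zero and infinity, and $\kappa$ is bounded. Since $(1+t)h(t)$ is bounded,
\begin{equation}\label{affine}
\sup_t\big|H\big((t-u)/S\big)-H\big((t-u')/S'\big)\big|\lesssim|u-u'|+|S-S'|
\end{equation}
for $S,S'$ in a fixed compact subset of $(0,\infty)$.

We use one standard maximal inequality (Pollard, 1990). If $(w_i,R_i)\in[-1,1]\times\R^k$ are independent, then
\begin{equation}\label{VC}
E\sup_{t\in\R^k}\Big|\frac1N\sum_{i=1}^N\big\{w_i\1[R_i\leq t]-E\big(w_i\1[R_i\leq t]\big)\big\}\Big|\lesssim N^{-1/2}.
\end{equation}

\begin{lemma}\label{lemL}
For each $A>0$, the functionals $T$ and $V^2$ are Lipschitz in the supremum norm on the distribution functions $\Phi$ with $\Phi(-A)\leq p_l$ and $\Phi(A)=1$.
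\end{lemma}

\begin{proof}
The function $\mathcal J(p)=\int_0^pJ$ is Lipschitz, and for $j=1,2$
\[
\int_0^1\{\Phi^{-1}(p)\}^jJ(p)\,dp=A^j-\int_{-A}^Ajt^{j-1}\mathcal J(\Phi(t))\,dt.\qedhere
\]
\end{proof}

\begin{proof}[{\sc Proof of Proposition \ref{propstable}}]
Write $\Delta=\|P_{F_1,\nu_1}-P_{F_2,\nu_2}\|_\infty$ and $w=r^{1/2}$, and let $r$ be small.

We first center $v$. For $e=1,2$ put $c_e=1+\int v\,d\nu_e$, and replace $\eta_e$, $1+v$ and $\kappa_e$ by $c_e\eta_e$, $(1+v)/c_e$ and $\kappa_e/c_e$. This leaves $P_{F_e,\nu_e}$ unchanged, and we keep the old names for the new quantities. Now $\int v\,d\nu_e=0$, $|v|\leq3r$, and $h_e$ satisfies the bounds in \ref{B1} and \ref{B2} with $2L$ in place of $L$.

Let $g=H_1-H_2$ and $D=\|g\|_\infty$. If $\Phi_e$ is the distribution function of $-\eta_e$, then $F_e(t)=\Phi_e(T(\Phi_e)+V(\Phi_e)t)$ with $V(\Phi_e)=c_e$. Moreover $\kappa_e=0$ if $\beta\leq\gamma$, and $\kappa_e=1/T(\Phi_e)$ otherwise. Lemma \ref{lemL} and \eqref{affine} give
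\begin{equation}\label{prelim}
\|F_1-F_2\|_\infty+|\kappa_1-\kappa_2|\lesssim D,\qquad D\leq\Delta+O(r).
\end{equation}
It suffices to prove
\begin{equation}\label{goal}
D\lesssim\cE:=\Delta+wD+w^k,
\end{equation}
because the term $wD$ can then be absorbed on the left.

For $t\geq0$, the Taylor polynomial of degree $k-1$ at zero of $x\mapsto g(t+(1+t)wx)$ is bounded by $D+O(w^k)$ on $[0,1]$. Its coefficients therefore satisfy
\begin{equation}\label{interp}
(1+t)^l|g^{(l)}(t)|\lesssim w^{-l}(D+w^k),\qquad1\leq l<k.
\end{equation}
Let $\bar\nu_e$ be the law of $(u,v)$ when $(\mu,v)\sim\nu_e$ and $u\sim\mu$, and put
\[
d_{ij}=\int u^iv^j\,d(\bar\nu_1-\bar\nu_2),\qquad i+j<k.
\]
We have $d_{00}=d_{01}=0$. Steps 1 and 2 show that every $d_{ij}$ is $O(\cE)$.

\smallskip
{\em Step 1: the blocks determine the moments with $j\geq1$.} Consider the following functionals on $C_c^\infty(\R)$:
\[
\ell_i(\phi)=\frac1{i!}\int_0^\infty\phi^{(i)}(t)(1+\kappa_1t)^ih_1(t)\,dt\quad(1\leq i<k),\qquad
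\ell_k(\phi)=\int_0^\infty t\phi'(t)h_1(t)\,dt.
\]
For $i<k$, integration by parts writes $\ell_i(\phi)$ as $-h_1(0)\phi^{(i-1)}(0)/i!$, plus multiples of lower derivatives of $\phi$ at zero, plus an integral of $\phi$ against a locally bounded function. The functional $\ell_k$ is integration against the nonzero function $-(th_1)'$. As $h_1(0)>0$, the $k$ functionals are linearly independent.

This argument also applies to all limits of admissible pairs $(h_1,\kappa_1)$ under local $C^{k-1}$ convergence. These limits form a compact set by the Arzel\`a--Ascoli theorem. Choose a dual system at each point of this set and pass to a finite cover. We obtain a smooth $\phi:\R\to\R^k$, supported in a fixed compact set and with derivatives up to order $k$ of size $O(1)$, such that $\ell_i(\phi)$ is the $i$th unit vector. Subtract a constant vector from $\phi$ so that $\int\phi\,dH_1=0$.

For a blur $(\mu,v)$ let
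\[
z_e=\int\phi\,dH_{e,\mu,v},\qquad
\theta=\Big(\int u\,d\mu,\ \ldots,\ \int u^{k-1}d\mu,\ v\Big)=O(r),
\]
where $H_{e,\mu,v}$ is built from $(H_e,\kappa_e)$. Expanding $\phi(t+u(1+\kappa_1t)+vt)$ in $(u,v)$ and integrating gives
\[
z_1=\theta+\sum_{j\geq1,\ 2\leq i+j<k}c_{ij}\theta_i\theta_k^j+O(r^k),
\]
with $\theta_0=1$ and bounded vectors $c_{ij}$ that do not depend on the blur. Every term of the sum has degree at least two in $\theta$, so the relation can be inverted by repeated substitution. Hence for $j\geq1$ and $2\leq i+j<k$ there is a polynomial $p$, with bounded coefficients and terms of degrees $2,\ldots,k-1$ only, such that $\theta_i\theta_k^j=p(z_1)+O(r^k)$ for every blur.

Now $z_e=\phi(\infty)-\int H_{e,\mu,v}(t)\phi'(t)\,dt$. Thus $\int p(z_e)\,d\nu_e$ is one and the same bounded affine functional of $P_{F_e,\nu_e}$ for $e=1,2$, and
\[
\Big|\int p(z_1)\,d\nu_1-\int p(z_2)\,d\nu_2\Big|\lesssim\Delta.
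\]
The same representation, with \eqref{affine} and \eqref{prelim}, gives $|z_1-z_2|\lesssim D$. Since $p$ has no linear term and $z_1=O(r)$,
\[
|p(z_1)-p(z_2)|\lesssim D(r+D)\lesssim\Delta+rD.
\]
Therefore $|d_{ij}|\lesssim\cE$ whenever $j\geq1$.

\smallskip
{\em Step 2: the jump determines the moments with $j=0$.} For $1\leq i<k$ choose a polynomial $\chi_i(x)=x^{i-1}+x^kq_i(x)$, with $\deg q_i\leq k-2$, that is orthogonal on $[0,1]$ to all polynomials of degree at most $k-2$. This is possible because the Gram matrix for the weight $x^k$ is invertible. For either pair $(H,\kappa)$, and with $S=1+v+\kappa u$, we claim that
\begin{equation}\label{edge}
w^{i-1}\int_{-w}^w\chi_i\Big(\frac tw\Big)\,dH\Big(\frac{t-u}S\Big)
=\sum_{l=1}^{k-1}\frac{(-1)^l(i-1)!}{(i+l-1)!}H^{(l)}(0)\frac{u^{i+l-1}}{S^l}+O(w^k).
\end{equation}
The integral extends over $[u,w]$. Replacing $h$ by its Taylor polynomial of degree $k-2$ at zero costs $O(w^k)$. After this replacement the integral over $[0,w]$ vanishes by orthogonality, which leaves minus the integral from $0$ to $u$. There $|t|\leq w^2$, so $w^{i-1}\chi_i(t/w)=t^{i-1}+O(w^k)$. Evaluating the resulting beta integrals gives \eqref{edge}.

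Integrate \eqref{edge} for $(H_e,\kappa_e)$ against $\bar\nu_e$. The two left sides are integrals of one function, of variation $O(1)$, against the first marginals of $P_{F_e,\nu_e}$. They differ by $O(\Delta)$. On the right, replacing $(H_2,\kappa_2)$ by $(H_1,\kappa_1)$ costs at most a multiple of
\[
\sum_{l=1}^{k-1}r^lw^{-l}(D+w^k)+rD\lesssim\cE,
\]
by \eqref{prelim} and \eqref{interp}. Expand $S^{-l}$ in $(u,v)$ with remainder $O(r^k)$, and apply Step 1 to the terms containing $v$. This yields
\[
h_1(0)|d_{i0}|\lesssim\cE+\sum_{i<i'<k}|d_{i'0}|.
\]
Downward induction from $i=k-1$ gives $|d_{i0}|\lesssim\cE$ for all $i$.

\smallskip
{\em Step 3: removal of the blur.} For $0\leq t\leq r$, the equality $g(0)=0$ and \eqref{interp} give $|g(t)|\lesssim w(D+w^k)\leq\cE$. For $t>r$ put
\[
\Psi_e(u,v)=H_e\Big(\frac{t-u}{1+v+\kappa_eu}\Big),\qquad|u|\leq r,\quad|v|\leq3r.
\]
The argument of $H_e$ is positive. By \ref{B1}, the derivatives of $\Psi_1$ up to order $k$ are bounded uniformly in $t$. Taylor's formula and Steps 1 and 2 give $|\int\Psi_1\,d(\bar\nu_1-\bar\nu_2)|\lesssim\cE$. Also $|\int\Psi_1\,d\bar\nu_1-\int\Psi_2\,d\bar\nu_2|\leq\Delta$, and so
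\[
\Big|\int(\Psi_1-\Psi_2)\,d\bar\nu_2\Big|\lesssim\cE.
\]
By \eqref{affine} and \eqref{prelim}, the integrand is $g(t')+O(rD)$, where $t'=(t-u)/(1+v+\kappa_1u)>0$. Since $|t'-t|\lesssim r(1+t)$, \eqref{interp} gives $|g(t')-g(t)|\lesssim\cE$. Hence $|g(t)|\lesssim\cE$, which proves \eqref{goal}.
\end{proof}

We turn to the weights and the pilot estimators. Assumptions \ref{B4} and \ref{B5} imply that $P(\delta=1)\geq q$ and $P(Z>\tau_0\,|\,X)\geq q$, and that $1\leq W\leq e^L$ on $(-\infty,\tau_0]$.

\begin{lemma}\label{lemW}
Condition on which observations of a subsample have $X_j\in I$, and suppose there are $l\geq1$ of them. There is a process $M_I$ on $(-\infty,\tau_0]$, depending only on these observations, with $E[M_I(y)]=0$ and $E\|M_I\|_\infty^2\lesssim1/l$. Outside an event of probability at most $e^{-ql/8}$, we have $\|M_I\|_\infty\lesssim1$ and
\[
\hat W_I(y)/W(y\,|\,x)=1+M_I(y)+O(|I|),\qquad x\in I,\quad y\leq\tau_0.
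\]
\end{lemma}

\begin{proof}
Let $\hat\Lambda_I$ be the Nelson--Aalen estimator of the censoring hazard from these observations, so that $d\hat W_I(y)=\hat W_I(y-)\,d\hat\Lambda_I(y)$. In the filtration that includes the covariates, its compensator is
\[
\Lambda_I(y)=\int_{-\infty}^y\frac{\sum_{X_j\in I}\1[Z_j\geq z]\lambda_C(z\,|\,X_j)}{n_I(z)}\,dz,\qquad0/0=0.
\]
Then $M_I=\hat W_Ie^{-\Lambda_I}-1$ satisfies $dM_I(y)=\hat W_I(y-)e^{-\Lambda_I(y)}\,d(\hat\Lambda_I-\Lambda_I)(y)$. Let $l_0$ of the observations have $Z_j>\tau_0$. For $y\leq\tau_0$,
\[
\hat W_I(y)\leq\prod_{j=l_0+1}^l(1+1/j)=\frac{l+1}{l_0+1}.
\]
So $M_I$ is a bounded martingale with mean zero. Since $n_I\geq(l_0+1)/2$ wherever $\Lambda_I$ increases,
\[
\langle M_I\rangle(\tau_0)=\int_{-\infty}^{\tau_0}\frac{\hat W_I^2(y-)e^{-2\Lambda_I(y)}}{n_I(y)}\,d\Lambda_I(y)\leq\frac{(l+1)^2}{(l_0+1)^3}.
\]
The count $l_0$ is binomial with success probability at least $q$, so $P(l_0<ql/2)\leq e^{-ql/8}$. The right side thus has expectation $O(1/l)$, and Doob's inequality gives the moment bound. When $l_0\geq ql/2$, the process $M_I$ is $O(1)$, and \ref{B5} gives $|\Lambda_I(y)-\log W(y\,|\,x)|\leq L|I|$.
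\end{proof}

\begin{lemma}\label{lempilot}
With probability tending to one uniformly over $\cM$,
\[
|\hat\tau(x)-\tau_u(x)|+|\hat s(x)-s(x)|\lesssim n^{-\alpha/10}
\]
for all $x$ in retained bins.
\end{lemma}

\begin{proof}
For a fixed bin $I$ we bound the probability that it is retained and one of three approximations fails. First, by Lemma \ref{lemW} and Markov's inequality, $\hat W_I/W=1+O(n^{-1/10})$ except with probability $O(n^{-3/10})$.

For the other two, condition on which observations are uncensored and in $I$. These are independent draws from the law given $X\in I$ and $\delta=1$. By \eqref{VC}, their empirical distribution function with weights proportional to $W$ is within $n^{-1/10}$ of $P(Y\leq\cdot\,|\,X\in I,Y<\infty)$, except with probability $O(n^{-3/20})$. Finally, each of them has $\eta\leq n^{-1/10}$ with probability at least $e^{-L}H(n^{-1/10})\gtrsim n^{-1/10}$. So at least one does, except with probability $O(n^{-1})$.

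There are at most $n^{1/10}$ bins, so with probability tending to one all three statements hold in every retained bin. On a bin, $m$, $s$ and $\tau_u$ oscillate by $O(n^{-\alpha/10})$, which gives the claim for $\hat\tau$. By \eqref{affine}, the function $t\mapsto\hat Q_I(m(x)+s(x)t)$ is within $O(n^{-\alpha/10})$ of $F$, and it equals one at $\tau_F+1$. Lemma \ref{lemL} gives the claim for $\hat s$.
\end{proof}

\begin{proof}[{\sc Proof of Proposition \ref{propfit}}]
For a retained stratum $I$, let $l_I$ be its number of observations from the second subsample and $N_I$ its number of blocks. Put $N=\sum_IN_I$. We first show that, with probability tending to one,
\begin{equation}\label{counts}
N\geq qn/(4k)\qquad\text{and}\qquad N_I\leq4l_I\ \text{ for all retained }I.
\end{equation}
By Chernoff's bound, all bins with $P(X\in I,\delta=1)\geq2n^{-1/2}$ and all strata with $P(X\in I)\geq2n^{-3/4}$ reach their required counts. The remaining bins and strata carry uncensored mass $o(1)$. So at least $qn/2$ uncensored observations of the third subsample lie in retained strata, and at most $qn/4$ of them are discarded. Next, put $\bar l_I=nP(X\in I)$. By Chernoff's bound again, every stratum has $N_I\leq2(\bar l_I\vee n^{1/4})$, and $l_I\geq\bar l_I/2$ if $\bar l_I\geq n^{1/4}$. This proves \eqref{counts}.

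Condition on the first subsample, the stratum labels of the second, and the cell labels and censoring indicators of the third. We may assume \eqref{counts} and the conclusion of Lemma \ref{lempilot}. The blocks and the processes $M_I$ of the strata are now mutually independent. A block in the cell $c=c(B)$ consists of $k$ independent draws from the law given $X\in c$ and $\delta=1$. With probability tending to one, no retained stratum falls in the exceptional event of Lemma \ref{lemW}, and the weights are then bounded.

Write $E_c$ for expectation given $X\in c$ and $Y<\infty$. Under this law let $P_c$ and $p_c$ be the distribution function and density of $R=(\hat\tau-Y)/\hat s$. By \eqref{uv} and \ref{B1}, $p_c(y)\lesssim(1+y^2)^{-1}$. Put
\[
\omega_c=\frac{P(Y<\infty\,|\,X\in c)}{P(\delta=1\,|\,X\in c)}\in[1,e^L],\qquad
U(t)=\frac1N\sum_B\omega_c^k\prod_{j=1}^kP_c(t_j).
\]
Let $\hat U$ be the numerator of \eqref{Phat} divided by $N$. By \eqref{VC}, it is uniformly within $O_P(n^{-1/2})$ of its expectation given the second subsample, which is
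\[
\bar U(t)=\frac1N\sum_B\omega_c^k\prod_{j=1}^kE_c\Big[\frac{\hat W_{I(B)}(Y)}{W(Y\,|\,X)}\1[R\leq t_j]\Big].
\]
Insert the expansion of Lemma \ref{lemW}. The pilots take constant values $\hat\tau_I$ and $\hat s_I$ on a stratum, so
\[
\bar U(t)-U(t)=\sum_{j=1}^k\int_{y\leq t}\Xi_j(y)\,dy+O\Big(n^{-1/2}+\frac1N\sum_IN_I\|M_I\|_\infty^2\Big),
\]
where, with $M_I=0$ beyond $\tau_0$,
\[
\Xi_j(y)=\frac1N\sum_IM_I(\hat\tau_I-\hat s_Iy_j)\sum_{B:\,I(B)=I}\omega_c^k\prod_{i=1}^kp_c(y_i).
\]
There are at most $n^{1/2}$ strata, so \eqref{counts} shows that the bound on the remainder has expectation $O(n^{-1/2})$. Each $\Xi_j(y)$ is a sum of independent centered variables, whence
\[
E|\Xi_j(y)|\lesssim\frac1N\Big(\sum_I\frac{N_I^2}{l_I}\Big)^{1/2}\prod_{i=1}^k\frac1{1+y_i^2}\lesssim n^{-1/2}\prod_{i=1}^k\frac1{1+y_i^2}.
\]
Integrating over $\R^k$, we conclude that $\|\hat U-U\|_\infty=O_P(n^{-1/2})$.

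It remains to approximate $P_c$. By \eqref{uv}, $P_c(t)=E_c[\Psi(u(X),v(X))]$, where $\Psi(u,v)=H((t-u)/S)$ and $S=1+v+\kappa u$. We have
\[
\partial_v\Psi=-S^{-1}\psi\big((t-u)/S\big),\qquad\psi(z)=zh(z)\1[z>0].
\]
Although $h$ jumps at zero, $\psi$ is continuous there, and $\psi$ and $(1+|z|)\psi'(z)$ are bounded. So $\partial_v\Psi$ is Lipschitz in $(u,v)$, uniformly in $t$. On a cell, $u$ oscillates by $O(n^{-(\beta\wedge\gamma)})$ and $v$ by $O(n^{-(\beta\vee\gamma)})$. With $u_c=E_c[u(X)]$ and $v_c=E_c[v(X)]$, it follows that on the cell
\[
\Psi(u,v)=\Psi(u,v_c)+(v-v_c)\,\partial_v\Psi(u_c,v_c)+O(n^{-\beta-\gamma}).
\]
The middle term has mean zero under $E_c$. Hence $\|P_c-H_{\mu_c,v_c}\|_\infty\lesssim n^{-\beta-\gamma}$, where $\mu_c$ is the law of $u(X)$ under $E_c$.

Let $\nu_n$ put mass proportional to $\omega_c^k$ at $(\mu_c,v_c)$ for each block. By Lemma \ref{lempilot}, $\nu_n\in\cN(r_n)$ for large $n$. Since $U(\infty,\ldots,\infty)\geq1$, normalizing $\hat U$ and $U$ completes the proof.
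\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{thmupper}}]
The minimizing pair $(\hat F,\hat\nu)$ satisfies
\[
\|P_{\hat F,\hat\nu}-P_{F,\nu_n}\|_\infty\leq2\|\hat P-P_{F,\nu_n}\|_\infty+1/n.
\]
Apply Propositions \ref{propfit} and \ref{propstable}, and note that $r_n^{k/2}=n^{-\alpha k/22}\leq n^{-1/2}$.
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{thmlower}}]
We use the sparse layout of Shen et al.\ (2020). Let $X$ be uniform, and cut $[0,1]$ into equal cells of length $a\asymp n^{-2/(2\sigma+1)}$. On the left half of each cell, $m$, $s$ and $\pi$ will be constant. On the right half, $\pi=1$, and $m$ and $s$ are interpolated linearly. Since $\sigma<1/2$, there is a fixed $K$ with $a^{-1}(na)^{K+1}\to0$. Thus, with probability tending to one, no cell holds more than $K$ observations. Let $C$ be independent of $(X,Y)$, with a fixed law supported above all cure thresholds of the models retained below. It is then enough to compare the laws of the pairs $(X_j,Y_j)$.

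In each part we construct two priors that make the cells independent given the covariates. Each prior fixes an error distribution. For a number $\rho$ with $a^\sigma n^{-3\xi}\leq\rho=o(a^\sigma)$, they will have these properties:
\begin{itemize}
\item[(a)] the two error distributions are at supremum distance $\gtrsim\rho$;
\item[(b)] for a cell with $l\leq K$ observations in its left half, the squared Hellinger distance between the two laws is $O(\rho^2)$, and it is zero if $l\leq1$;
\item[(c)] both priors give the model class probability tending to one.
\end{itemize}
The expected number of cells with $l\geq2$ is $O(n^2a)$, and $n^2a\rho^2\to0$. By (b) and subadditivity of the squared Hellinger distance, the total variation distance between the two mixtures tends to zero. By (c), this persists when the priors are conditioned on the model class. The usual reduction to testing, together with (a), then gives the assertion, because $\xi>0$ is arbitrary.

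To check (a) we use the following observation. Perturbing a smooth distribution function with density $h$ by $\rho G+O(\rho^2)$ moves a quantile $t$ with $h(t)>0$ by $-\rho G(t)/h(t)+O(\rho^2)$. If $G/h$ is not affine, the ratio of the spacings between three suitable quantiles changes by an amount of exact order $\rho$. This ratio is unaffected by standardization, and the densities are bounded below near these quantiles. So the standardized distributions are at supremum distance $\gtrsim\rho$.

\smallskip
{\em Part (i).} Let $h(t)=(1+t)^{-2}$ on $[0,\infty)$, and choose $\tau>0$ so that $T$ vanishes at the law of $\tau-\eta$. Put $b(t)=1$ if $\beta\leq\gamma$ and $b(t)=t-\tau$ otherwise, and set
\[
G(t)=t\,(bh)'(t),\qquad g=G',\qquad h_\pm=h\mp\rho g,\qquad\rho=a^\sigma n^{-3\xi}.
\]
Then $\int g=0$ and $|g^{(j)}(t)|\lesssim(1+t)^{-j-2}$. Let $T_\pm$ and $V_\pm$ be the location and scale of $\tau-\eta$ under $h_\pm$, and let $F_\pm$ be its standardized law. For large $n$ we have $F_\pm\in\cF$, and $T_\pm=O(\rho)$ by Lemma \ref{lemL}. The function $G/h$ equals $-2t/(1+t)$ or $-t+2(1+\tau)t/(1+t)$. Neither is affine, so (a) holds.

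We next hide this perturbation exactly in fluctuations of location and scale. For a function $\psi$ on $\R^2$, write $\psi\star g$ for the density of the image of the signed measure $\psi(u,v)g(t)\,du\,dv\,dt$ under $(u,v,t)\mapsto e^v(u+\tau-t)$. Let $\phi\in C_c^\infty(\R)$ and $\Phi=\phi(e^v(u+\tau-t))$. With $\mathsf A=-\partial_u$ and $\mathsf B=\partial_v-u\partial_u$, we have
\[
\partial_t\Phi=\mathsf A\Phi,\qquad(t-\tau)\partial_t\Phi=\mathsf B\Phi.
\]
Let $\mathsf D=(\mathsf B+\tau\mathsf A)\mathsf A$ if $\beta\leq\gamma$, and $\mathsf D=(\mathsf B+\tau\mathsf A)\mathsf B$ otherwise. Integrate by parts twice. The factor $t$ removes both boundary terms at the jump, and so
\begin{equation}\label{parts}
\int_0^\infty\Phi g\,dt=\int_0^\infty b\,\partial_t(t\partial_t\Phi)\,h\,dt=\mathsf D\int_0^\infty\Phi h\,dt.
\end{equation}

Put $e_1=a^\beta n^{-\xi}$ and $e_2=a^\gamma n^{-\xi}$. Let $\lambda$ be the probability density proportional to $(1+x^2)^{-M}$, where $(2M-1)\xi>2$. Define
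\[
\psi_0(u,v)=\frac{\lambda(u/e_1)\lambda(v/e_2)}{e_1e_2},\qquad\psi_1=\mathsf D^*\psi_0,
\]
with $\mathsf D^*$ the formal adjoint. Since $|x^i\lambda^{(j)}(x)|\lesssim\lambda(x)$ for $0\leq i\leq j\leq2$, each $\mathsf A^*$ costs a factor $O(1/e_1)$ and each $\mathsf B^*$ a factor $O(1/e_2)$. By the choice of $\mathsf D$,
\[
\rho|\psi_1|\lesssim\rho\,\frac{e_1^{-1}+e_2^{-1}}{e_1\vee e_2}\,\psi_0\lesssim n^{-\xi}\psi_0.
\]
Integrate \eqref{parts} against $\psi_0$ and move $\mathsf D$ to the other side. This is justified by cutting off $\psi_0$ and using dominated convergence, as the integrals of $\Phi g$ and $\Phi h$ are bounded in $(u,v)$. The same argument applies to $\mathsf D1=0$. We obtain
\begin{equation}\label{hide}
\psi_0\star g=\psi_1\star h,\qquad\int\psi_1=0.
\end{equation}

The cure probability now serves to conceal $\psi_1$ in cells with several uncured subjects. Let $\omega$ be the uniform density on $[1/4,3/4]$. Choose a polynomial $\vartheta$ with
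\[
\int p\,\vartheta(p)\omega(p)\,dp=\int p\,\omega(p)\,dp,\qquad
\int p^j\vartheta(p)\omega(p)\,dp=0\quad(2\leq j\leq K).
\]
Under the prior with sign $\pm$, each cell independently draws $(p,u,v)$ from $\omega(p)\{\psi_0\pm\rho\vartheta(p)\psi_1\}$, which is a probability density for large $n$. On its left half, $\pi=1-p$ and $Y_u=e^v(u+\tau-\eta)$ with $\eta\sim h_\pm$. Thus $m=e^v(u+T_\pm)$ and $s=e^vV_\pm$ there. Outside an event of probability $O(a^{-1}n^{-(2M-1)\xi})=o(1)$, all cells have $|u|\leq a^\beta$ and $|v|\leq a^\gamma$. Since $T_\pm=o(a^\beta)$, Assumption \ref{B3} then holds. Also $\pi\geq1/4$ and $E[\pi(X)]\leq7/8$. This proves (c).

For (b), fix which $j$ of the $l$ subjects are uncured, and compare the two subdensities of their responses. They carry the factor $p^j(1-p)^{l-j}$ under the prior integral. If $j=0$ they agree, because $\int\psi_1=0$. If $j\geq2$ the term containing $\vartheta$ vanishes, and their ratio is $1+O(\rho)$ because $|g|\lesssim h$. If $j=1$ they are, by \eqref{hide}, a common multiple of
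\[
(\psi_0\pm c_l\rho\psi_1)\star(h\mp\rho g)
=\psi_0\star h\pm(c_l-1)\rho\,\psi_0\star g-c_l\rho^2\,\psi_1\star g,
\]
with constants $c_l$ and $c_1=1$. The ratio is again $1+O(\rho)$, and it equals one when $l=1$. This proves (b).

\smallskip
{\em Part (ii).} This part adapts the known argument for the variance. Let $F_0$ be standardized with density $f_0=\varphi^4$, where $\varphi\in C_c^\infty(\R)$ is positive on a bounded open interval and zero elsewhere. For $\ve\sim F_0$, let $F_e$ be the law of $\ve+e$ if $\beta\leq\gamma$, and that of $(1+e)\ve$ otherwise. Write $f_e$ for its density. Take $e=a^\alpha n^{-\xi}$ and $\rho=e^2$, and let $\pi=1/2$ on the left halves.

Under the first prior, $Y_u$ has law $F_{\pm e}$ with an independent fair sign for each cell, so the error distribution is $F_0$. Under the second, $Y_u$ has law $\bar F=(F_e+F_{-e})/2$ everywhere, so $m$ and $s$ are constant. Both satisfy all assumptions except \ref{B2}, which gives (c).

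We have $\bar F=F_0+\rho G/2+O(\rho^2)$, where $G=f_0'$ or $G=2yf_0+y^2f_0'$. Since $\log f_0\to-\infty$ at $\tau_{F_0}>0$, the ratio $G/f_0$ is unbounded near that point. It is not affine, so (a) holds.

For $j\leq K$, the function $(f_e^{\otimes j})^{1/4}$ is smooth in $e$ and has bounded support. Apply the inequality
\[
0\leq\{(x^4+y^4)/2\}^{1/2}-(x^2+y^2)/2\leq(x-y)^2
\]
to its values at $\pm e$. This shows that $(f_e^{\otimes j}+f_{-e}^{\otimes j})/2$ is within Hellinger distance $O(e^2)$ of $f_0^{\otimes j}$. By the case $j=1$, so is the $j$-fold product of $\bar F$. The two priors give the same law when $j\leq1$, and (b) follows.
\end{proof}

\end{document}
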